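# Multi-Target Exponential EIP-1559 Achieves Economic Security with Order-Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A fee mechanism is *economically secure*, in the sense of Berger, Felten and Fritsch, if average gas usage over $n$ rounds can reach a threshold $U$ only when prohibitive fees are paid. We ask how low any mechanism can make this threshold while matching the welfare of a clairvoyant planner. The planner pays the minimum gas price, and has a long-run rate $\rho$ and an arbitrary concave allowance for bursts.

We determine the least overhead $U-\rho$ up to absolute constants, and show that exponential EIP-1559 attains it with $O(\log n)$ targets and explicit parameters. The lower bound covers all online mechanisms that never charge users more than their value, including randomized ones that see those values. We assume divisible gas, impatient price-taking users, a sufficiently large fee requirement, and a block limit of at least $2\rho$ that the planner may also fill.

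Several targets are necessary. For a square-root burst allowance, every additional target improves the best overhead by a polynomial factor. Finally, constraints on different windows can be met together, each with order-optimal overhead, by averaging prices. Multiplying them, as deployed mechanisms do, cannot achieve this in general.

## 1 Introduction

EIP-1559 [6] prices gas by feedback. In its exponential version, the protocol tracks a backlog of gas used in excess of a target, and the basefee is exponential in this backlog. Robinhood Chain and Arbitrum keep several backlogs with different targets and multiply the resulting prices [3, 13].

Berger, Felten and Fritsch [3] proposed to calibrate these mechanisms by *economic security*: exceeding a safe usage level over a long window should cost more than anyone can pay. They found the cheapest way to exceed it, exactly for one target and approximately for two. This gives a curve of secure parameters, along which a higher target requires a sharper price response.

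Three design questions remain. Which secure parameters should be chosen? What are additional targets good for? Most importantly, could a different mechanism give the same security at a much lower cost to users?

To answer them we need a measure of how well users are served, since a chain that sells no gas is perfectly secure. Blocks may exceed the target so that the chain can serve bursts of valuable demand. We therefore compare a mechanism with a planner who knows all future demand and is allowed prescribed bursts.

### 1.1 Our Contributions

Let $L$ be the block limit. The planner may use $S(i)=\rho i+\beta(i)$ gas in any $i$ consecutive rounds. The burst allowance $\beta$ is concave and non-decreasing, and $S(1)=L\ge2\rho$. Gas is divisible, and users are impatient and take prices as given.

A mechanism is *$S$-efficient* if, on every demand sequence, its welfare is at least the planner's welfare net of the minimum price $p_{\min}$. It is *$(n,U,h)$-secure* if every window of $n$ rounds with usage at least $nU$ yields fees of at least $B=e^h\cdot nUp_{\min}$. We call $U-\rho$ the *overhead*. It is the part of the safe capacity that cannot be promised to users.

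**The Least Overhead of Any Mechanism.** The overhead is governed by

$$
\Gamma(m):=\underbrace{\frac{\beta(m)}{m}}_{\Gamma_1}+\underbrace{\frac1{\sqrt m}\sum_{i=1}^m\frac{\min\{\beta(i),\rho i\}}{i^{3/2}}}_{\Gamma_2},\qquad m:=\lfloor n/h\rfloor .
$$

**Theorem 1.1.** *Let $S$ be as above, and suppose that $14+2[\ln(\rho/\Gamma(m))]_+\le h\le n$. This holds whenever $14+\ln n\le h\le n$.*

1. *Every $S$-efficient and $(n,U,h)$-secure mechanism has $U\ge\rho+\Gamma(m)/256$.*
2. *An exponential EIP-1559 mechanism with at most $1+\log_4m$ targets is $S$-efficient and $(n,U,h)$-secure for $U=\rho+132\,\Gamma(m)$.*

Thus auctions, randomization, unbounded memory and knowledge of current values can together save only a constant factor. We have not optimized the constants. The term $\Gamma_1$ is the cost of steadily rising values. The term $\Gamma_2$ is the cost of fluctuating values, and all burst lengths up to $m$ contribute to it. For example, if $\beta(i)=\rho i^\alpha$ with $\alpha\in(0,1)$ fixed, then

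$$
\Gamma(m)/\rho=\begin{cases}\Theta(m^{-1/2})&\alpha<1/2,\\ \Theta(m^{-1/2}\log m)&\alpha=1/2,\\ \Theta(m^{\alpha-1})&\alpha>1/2.\end{cases}
$$

The parameters follow a simple rule. The target that handles bursts of length $s$ is tuned so that the price grows by a factor $e$ in about $\sqrt{sm}$ rounds.

**The Number of Targets.** For $\alpha=1/2$ and fixed $k$, the least overhead with $k$ targets is $\Theta(\rho\, m^{-k/(2k+1)})$ when $2+\ln n\le h\le n/2$ (Theorem 6.1). One target gives the exponent $1/3$, two give $2/5$, and three give $3/7$. No fixed number of targets is order-optimal, even for a single constraint.

**Several Constraints.** Averaging the prices of $\nu$ order-optimal mechanisms meets all $\nu$ constraints with the overheads of Theorem 1.1, provided each also has $h\ge\ln\nu$. Under a product of prices, a short-window constraint forces an overhead that persists however long the other windows are (Theorem 7.1).

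The main tool is an exact identity (Lemma 5). It splits the multi-target price into a *sum* of non-negative layers, each of which earns revenue as a single-target price does. Each layer can then be compared with the planner on its own time scale.

### 1.2 Structure of the Paper

Section 2 gives the model. Section 3 proves the lower bound. Section 4 gives conditions under which a multi-target mechanism is efficient and secure, and Section 5 chooses the parameters and completes Theorem 1.1. Sections 6 and 7 treat the number of targets and several constraints.

### 1.3 Related Work

The security notion and the mechanisms come from [3], which analyzes revenue within a fixed family of mechanisms. Our layers build on their idea of delaying gas through the higher backlog.

Diamandis et al. [9] interpret basefee updates as gradient steps, and Angeris, Diamandis and Moallemi [1] prove regret bounds against the best fixed prices. Crapis, Moallemi and Wang [7] derive optimal controllers for a stochastic demand model. Babaioff and Nisan [2] show that single-target EIP-1559 has nearly optimal welfare for *patient* users when given extra rounds. Our planner's constraint is their average block size with a slackness function, known in networking as an arrival curve [8]. Their bound on the slackness of EIP-1559 is close to our Lemma 7.

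Benchmarks that balance a budget over windows appear in Neely [12] and Liakopoulos et al. [11]. The closest work is by Braverman et al. [4] (see also [5]). They compete with nearly paced spending using a dual price with a single step size, and prove a nearly matching lower bound for one window length using random-walk rewards. We use two ideas found there: a benchmark's gain can be bounded by the movement of the price, and martingale values give lower bounds. Lemma 3 is the familiar rising-value argument from one-way trading [10]. Our bounds match for every concave curve in the model, with all burst lengths present at once. Theorem 6.1 shows that within EIP-1559 this is beyond the reach of a single step size.

## 2 Preliminaries

We write $[x]_+=\max\{x,0\}$ and choose the unit of money so that $p_{\min}=1$.

### 2.1 Security and Efficiency

The *demand* in round $t=1,2,\ldots$ is a continuous, concave, non-decreasing function $V_t$ on $[0,L]$ with $V_t(0)=0$. Here $V_t(g)$ is the value of the best $g$ units of gas requested in that round. Unserved demand is lost.

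A *mechanism* sees $V_1,\ldots,V_t$, chooses a usage $g_t\in[0,L]$, and collects a fee of at most $V_t(g_t)$. It may be randomized. A *pricing rule* is a mechanism that posts a price $p_t>0$ depending only on $g_1,\ldots,g_{t-1}$. The usage is then any maximizer of $V_t(g)-p_tg$, and the fee is $p_tg_t$. In particular, a full block contains the most valuable transactions.

**Definition 1.** Let $nU\ge L$ and $h>0$. A mechanism is *$(n,U,h)$-secure* if, on every demand sequence and with probability one, every window of $n$ rounds with total usage at least $nU$ yields fees of at least $e^hnU$.

A *service curve* is a function $S(i)=\rho i+\beta(i)$ on the non-negative integers, where $\rho>0$, $\beta$ is concave and non-decreasing, $\beta(0)=0$, and $S(1)=L\ge2\rho$. A schedule $y_1,y_2,\ldots\ge0$ is *admissible* if any $i$ consecutive entries sum to at most $S(i)$. We fix a service curve throughout.

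**Definition 2.** A mechanism is *$S$-efficient* if, for every demand sequence, admissible schedule $y$ and horizon $N$,

$$
\mathbb E\sum_{t\le N}V_t(g_t)\ \ge\ \sum_{t\le N}\big(V_t(y_t)-y_t\big).
$$

The planner is charged the minimum price because a mechanism with a price floor cannot serve demand below it. For pricing rules, efficiency can be stated without reference to demand.

**Lemma 1.** *Under a pricing rule, every usage sequence arises from some demand sequence. The rule is $S$-efficient if and only if, for every usage sequence, admissible $y$ and horizon $N$,*

$$
\sum_{t\le N}p_tg_t\ \ge\ \sum_{t\le N}(p_t-1)y_t. \tag{1}
$$

*Proof.* Since $y_t\le L$, we have $V_t(g_t)-p_tg_t\ge V_t(y_t)-p_ty_t$. Summing and adding (1) gives efficiency. Conversely, given a usage sequence, let $V_t$ have slope $(1+\eta)p_t$ up to $g_t$ and slope $(1-\eta)p_t$ afterwards. This demand induces the given usage, and efficiency gives (1) as $\eta\to0$. ∎

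For pricing rules, Definition 1 is therefore the requirement of [3], imposed on every window.

### 2.2 Multiple Targets

A *$k$-target mechanism* has targets $0<T_1<\cdots<T_k$ and coefficients $\lambda_1>0$ and $\lambda_2,\ldots,\lambda_k\ge0$. Its backlogs start at zero, and

$$
z_{j,t+1}=[z_{j,t}+g_t-T_j]_+,\qquad p_t=\exp\Big(\sum_j\lambda_jz_{j,t}\Big).
$$

In the notation of [3], $\lambda_j=1/(A_jT_j)$. A target with $\lambda_j=0$ or $T_j\ge L$ has no effect. By induction, $z_{1,t}\ge\cdots\ge z_{k,t}$.

Under constant usage $g$, the logarithm of the price grows at rate $F(g):=\sum_j\lambda_j[g-T_j]_+$. We put

$$
\kappa_j:=\frac1{\lambda_1+\cdots+\lambda_j},\qquad b_j:=\kappa_j\sum_{i\le j}\lambda_iT_i,\qquad a_j:=F(T_j).
$$

Thus $b_j$ is a weighted mean of the first $j$ targets, $b_1=T_1$, $a_1=0$, and

$$
a_j=\frac{T_j-b_j}{\kappa_j},\qquad a_{j+1}=\frac{T_{j+1}-b_j}{\kappa_j}. \tag{2}
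$$

## 3 Arbitrary Mechanisms

In this section we prove the lower bound.

**Theorem 3.1.** *Let $2\le h\le n$ and $m=\lfloor n/h\rfloor$. Every $S$-efficient and $(n,U,h)$-secure mechanism satisfies*

$$
(1+3e^{-h/2})\,U\ \ge\ \rho+\Gamma(m)/128 .
$$

Fix such a mechanism and write $\overline U=(1+3e^{-h/2})U$. We will use $m\le n/h\le2m$ and $m\le n/2$.

When values are bounded, security limits how much gas the mechanism can sell. If values also form a martingale, the mechanism gains nothing from timing its sales, whereas the planner does.

**Lemma 2.** *Let $M_1,\ldots,M_n$ be a martingale with mean $1$ and values in $[0,e^{h/2}]$. Let $y$ be an admissible schedule, which may depend on the whole path. Then $n\overline U\ge\mathbb E\sum_{t\le n}M_ty_t$.*

*Proof.* Put $v=e^{h/2}/3$, $v_t=1+vM_t$ and $V_t(g)=v_tg$. Since $e^h\ge6$, we have $v_t\le e^h/2$.

We claim that on every path the total usage is below $nU$ almost surely. Otherwise, for some $t\le n$, the usage first reaches $nU$ in round $t$ with positive probability. On this event the usage so far is less than $nU+L\le2nU$, so the fees so far are less than $e^hnU$. Replacing all later demand by zero contradicts security.

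The usage $g_t$ depends only on $M_1,\ldots,M_t$ and on independent randomness. Hence

$$
\mathbb E\sum_tv_tg_t=\mathbb E\Big[v_n\sum_tg_t\Big]\le(1+v)nU .
$$

By efficiency, the left side is at least $v\,\mathbb E\sum_tM_ty_t$. Divide by $v$. ∎

**Lemma 3.** $\overline U\ge\rho+\Gamma_1/8$.

*Proof.* Divide the first $Jm\le n$ rounds into $J=\lceil h/2\rceil$ phases of length $m$. Let $M=1$ in the first phase. At the start of each later phase, $M$ doubles or drops to zero with equal probability. At all other times it is unchanged. Then $M\le2^{J-1}\le e^{h/2}$.

The planner uses $\rho$ in every round, and an extra $\beta(m)/m$ in each round of the last phase with $M>0$. This is admissible because $\min\{i,m\}\beta(m)/m\le\beta(i)$. The expected value of $M$ in that phase is

$$
\sum_{j<J}2^{-j}2^{j-1}+1=\frac{J+1}2\ge\frac h4 .
$$

Lemma 2 gives $\overline U\ge\rho+\beta(m)h/(4n)\ge\rho+\Gamma_1/8$. ∎

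For the second term, the planner profits from one martingale on all time scales at once.

**Lemma 4.** $\overline U\ge\rho+\Gamma_2/120$.

*Proof.* *The martingale.* Let $\mathcal E$ be an event of probability $\pi_0=e^{-h/2}$, and let $\theta=\sqrt{h/(4n)}$. Given $\mathcal E$, let $\xi_1,\ldots,\xi_n$ be independent $N(\theta,1)$ variables. Otherwise let them be independent $N(0,1)$ variables. Put $\pi_t=\Pr(\mathcal E\mid\xi_1,\ldots,\xi_t)$ and $M_t=\pi_t/\pi_0$. This martingale satisfies the conditions of Lemma 2.

Fix $s\le m$ and $t\le n-s$. Let $\varphi_1$ and $\varphi_0$ be the densities of $(\xi_{t+1},\ldots,\xi_{t+s})$ given $\mathcal E$ and given its complement. Bayes' rule gives

$$
\pi_t-\pi_{t+s}=\pi_t(1-\pi_t)\frac{\varphi_0-\varphi_1}{\pi_t\varphi_1+(1-\pi_t)\varphi_0}.
$$

The denominator is the density of these $s$ observations given the past. So, with $Z$ standard normal,

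$$
\mathbb E[\pi_t-\pi_{t+s}]_+=\mathbb E[\pi_t(1-\pi_t)]\int[\varphi_0-\varphi_1]_+=\mathbb E[\pi_t(1-\pi_t)]\cdot\Pr\big(|Z|\le\theta\sqrt s/2\big).
$$

Since $\theta\sqrt s/2\le1/4$, the last probability is at least $0.38\,\theta\sqrt s$.

The odds $O_t=\pi_t/(1-\pi_t)$ satisfy

$$
\mathbb E[O_t\mid\mathcal E]=\frac{\pi_0}{1-\pi_0}e^{\theta^2t}\le\frac{e^{h/4}}{e^{h/2}-1}\le1 .
$$

By Jensen's inequality, $\mathbb E[\pi_t(1-\pi_t)]=\pi_0\,\mathbb E[(1+O_t)^{-1}\mid\mathcal E]\ge\pi_0/2$. As $\theta^2\ge1/(8m)$, we obtain

$$
\mathbb E[M_t-M_{t+s}]_+\ge\frac1{15}\sqrt{\frac sm}. \tag{3}
$$

*The schedule.* The function $\tilde\beta(i)=\min\{\beta(i),\rho i\}$ has non-negative, non-increasing increments $d_i=\tilde\beta(i)-\tilde\beta(i-1)$. Put $\mu_s=d_s-d_{s+1}$ for $s<m$, and $\mu_m=d_m$. Then

$$
\mu_s\ge0,\qquad\sum_{s\le m}\mu_s\le\rho,\qquad\sum_{s\le m}\mu_s\min\{i,s\}=\tilde\beta(\min\{i,m\}).
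$$

Start with $\rho$ gas in every round. For every $s\le m$ and $t\le n-s$ with $M_t>M_{t+s}$, move $\mu_s$ gas from round $t+s$ to round $t$. No round loses more than $\rho$. For each $s$, an interval of $i$ rounds receives gas from outside only in its last $\min\{i,s\}$ rounds. The schedule is therefore admissible.

By Lemma 2, (3) and $n-s\ge n/2$,

$$
\overline U\ge\rho+\frac1{30\sqrt m}\sum_{s\le m}\mu_s\sqrt s .
$$

Finally, $\sum_{i\ge1}\min\{i,s\}\,i^{-3/2}\le4\sqrt s$, so $\sqrt m\,\Gamma_2\le4\sum_s\mu_s\sqrt s$. ∎

Theorem 3.1 follows, since $\max\{\Gamma_1/8,\Gamma_2/120\}\ge(\Gamma_1+\Gamma_2)/128$.

## 4 The Multi-Target Mechanism

Call $(r,\sigma)$ an *envelope* if $S(i)\le\sigma+r(i-1)$ for all $i\ge1$. Every envelope has $r\ge\rho$ and $\sigma\ge L$. The following theorem certifies efficiency using one envelope for each target.

**Theorem 4.1.** *Fix a $k$-target mechanism and envelopes $(r_1,\sigma_1),\ldots,(r_k,\sigma_k)$. Put*

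$$
E:=\sum_{j<k}\sigma_ja_{j+1},\qquad\omega:=\sigma_k+L/2 .
$$

*If $(1-\omega/\kappa_k)\,b_j\ge r_j+E$ for every $j$, then the mechanism is $S$-efficient.*

Fix a usage sequence and a horizon $N$. We spread the gas of round $t$ evenly over the time interval $[t-1,t]$. For $u$ in this interval, let

$$
g(u)=g_t,\qquad z_j(u)=[z_{j,t}+(g_t-T_j)(u-t+1)]_+,\qquad p(u)=\exp\Big(\sum_j\lambda_jz_j(u)\Big).
$$

Then $p_t=p(t-1)$, and $z_1\ge\cdots\ge z_k\ge z_{k+1}:=0$. Integrals are over $[0,N]$, and statements about derivatives hold outside a finite set.

Let $f_j:=g-\dot z_j$ be the rate at which backlog $j$ drains. For $j\le k$, we have $f_j=T_j$ when $z_j>0$, and $f_j=g\le T_j$ when $z_j=0$. Also $f_{k+1}=g$. Define

$$
P_j:=\exp\Big(\sum_{i\le j}\lambda_i(z_i-z_{j+1})\Big),\qquad D_j:=P_j-P_{j-1}.
$$

Informally, $P_j$ is the price produced by the gas that has already drained from backlog $j+1$. We have $P_0=1$, $P_k=p$ and $P_j=P_{j-1}e^{(z_j-z_{j+1})/\kappa_j}$. So the *layers* $D_j$ are non-negative, vanish at time $0$, and sum to $p-1$.

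**Lemma 5.** *The layers satisfy*

$$
pg=f_1+\sum_{j=1}^k\big(b_jD_j+\kappa_j\dot D_j\big). \tag{4}
$$

*Moreover, $[\dot D_j]_+\le a_{j+1}\,p\,\mathbf 1\{z_1>0\}$ for $j<k$, and $[\dot D_k]_+\le pg/\kappa_k$.*

*Proof.* Suppose $z_j>0$. Then $f_i=T_i$ for all $i\le j$. Differentiating and using (2),

$$
\dot P_j=P_j\,\frac{f_{j+1}-b_j}{\kappa_j},\qquad\dot P_{j-1}=a_jP_{j-1}=P_{j-1}\,\frac{f_j-b_j}{\kappa_j}.
$$

Subtracting gives

$$
b_jD_j+\kappa_j\dot D_j=P_jf_{j+1}-P_{j-1}f_j .
$$

On an interval where $z_j=0$, we have $z_{j+1}=0$, $D_j=0$ and $f_j=f_{j+1}=g$, so the same equation holds. Summing over $j$ gives (4).

For the bounds we may assume $z_j>0$, since otherwise $\dot D_j=0$. Then $z_1>0$ and $\dot D_j\le\dot P_j$. If $j<k$, then $f_{j+1}\le T_{j+1}$, so $\dot P_j\le a_{j+1}P_j\le a_{j+1}p$ by (2). If $j=k$, then $\dot P_k\le pg/\kappa_k$. ∎

The next lemma bounds what the planner would pay to one layer.

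**Lemma 6.** *For every layer $D$, envelope $(r,\sigma)$ and admissible $y$,*

$$
\sum_{t\le N}D(t-1)\,y_t\le r\int D+\sigma\int[\dot D]_+ .
$$

*Proof.* The function $D$ is continuous and is piecewise a difference of two exponentials, so it has finitely many monotone pieces. For $c>0$, the set $\{D>c\}$ is thus a finite union of maximal intervals. Since $D(0)=0$, each begins with an upcrossing of $c$. An interval of length $\ell$ contains at most $\ell+1$ integers, so the corresponding $y_t$ sum to at most $\sigma+r\ell$.

Sum over the intervals and integrate over $c$. Their total length integrates to $\int D$, and the number of upcrossings integrates to $\int[\dot D]_+$. ∎

*Proof of Theorem 4.1.* Write $I_0=\int\mathbf 1\{z_1>0\}$ and $I_j=\int D_j$. Integrating (4), and using $D_j(N)\ge0=D_j(0)$, gives

$$
\int pg\ge b_1I_0+\sum_{j\ge1}b_jI_j. \tag{5}
$$

Apply Lemma 6 to layer $j$ with envelope $j$, and sum over $j$. Since $\int p\,\mathbf 1\{z_1>0\}=I_0+\sum_{j\ge1}I_j$, Lemma 5 gives

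$$
\sum_t(p_t-1)y_t\le EI_0+\sum_{j\ge1}(r_j+E)I_j+\frac{\sigma_k}{\kappa_k}\int pg. \tag{6}
$$

It remains to account for the price being fixed within a round. The logarithm of $p$ grows at rate at most $x:=L/\kappa_k$, so $\int_{t-1}^tp\le p_t(e^x-1)/x$. As $x/(e^x-1)\ge1-x/2$,

$$
\sum_tp_tg_t\ge\Big(1-\frac L{2\kappa_k}\Big)\int pg. \tag{7}
$$

By (6) and (7), the left side of (1) minus its right side is at least

$$
\Big(1-\frac\omega{\kappa_k}\Big)\int pg-EI_0-\sum_{j\ge1}(r_j+E)I_j .
$$

The hypothesis forces $\omega<\kappa_k$, and together with (5) it makes this expression non-negative. Lemma 1 completes the proof. ∎

For security, the lowest target is enough.

**Lemma 7.** *Suppose $\kappa_1\ge L$ and $U\ge T_1$.*

1. *Every window of $n$ rounds with usage at least $nU$ yields fees of at least $\frac{\kappa_1}2(e^x-1)$, where $x=n(U-T_1)/\kappa_1$.*
2. *Suppose also that $T_1\ge\rho$ and $T_1+\kappa_1/m\le\rho+\gamma$, where $m=\lfloor n/h\rfloor$ and $2+[\ln(\rho/\gamma)]_+\le h\le n$. Then the mechanism is $(n,\rho+6\gamma,2h)$-secure.*

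*Proof.* Let $q_t=e^{z_{1,t}/\kappa_1}$, so $1\le q_t\le p_t$. Since $g_t\le\kappa_1$,

$$
q_{t+1}-q_t\le q_t(e^{g_t/\kappa_1}-1)\le2p_tg_t/\kappa_1 .
$$

Over the window, $q$ is multiplied by at least $e^x$. Summing proves the first claim.

For the second, take $U=\rho+6\gamma$. Then $U-T_1\ge5\gamma+\kappa_1/m\ge6\kappa_1/m$. Hence $x\ge6h$ and $nU\ge L$. Using $e^x-1\ge xe^{x/2}$, the fees are at least $\frac52n\gamma e^{3h}$. This exceeds $e^{2h}nU$, because $\gamma e^h\ge7\max\{\gamma,\rho\}\ge U$. ∎

## 5 Setting Pricing Parameters

By Lemma 7, the designer should make $T_1+\kappa_1/m$ small subject to Theorem 4.1. The following formulas do this.

**Proposition 1.** *Take envelopes with $r_1\le\cdots\le r_k$, numbers $0=a_1<\cdots<a_k$, and $m>0$. Define $E$ and $\omega$ as in Theorem 4.1, and put*

$$
Q:=r_1+E+\sum_{j<k}\frac{r_{j+1}-r_j}{m\,a_{j+1}} .
$$

*There is an $S$-efficient $k$-target mechanism with $T_1\ge\rho$, $\kappa_1\ge L$ and*

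$$
T_1+\frac{\kappa_1}m=\Big(\sqrt Q+\sqrt{\omega/m}\Big)^2 .
$$

*Proof.* Let $\phi=1+\sqrt{\omega/(mQ)}$, and set

$$
b_j=\phi\,(r_j+E),\qquad\kappa_k=\omega+\sqrt{\omega mQ},\qquad\kappa_j=\kappa_{j+1}+\frac{b_{j+1}-b_j}{a_{j+1}},
$$

$$
T_j=b_j+\kappa_ja_j,\qquad\lambda_1=\frac1{\kappa_1},\qquad\lambda_{j+1}=\frac1{\kappa_{j+1}}-\frac1{\kappa_j}.
$$

Then $\lambda_j\ge0$ and $T_{j+1}-T_j=\kappa_j(a_{j+1}-a_j)>0$. The function $F$ has slope $1/\kappa_j$ on $[T_j,T_{j+1}]$, so $F(T_j)=a_j$. By (2), the numbers $a_j,b_j,\kappa_j$ are those of Section 2.2.

Since $1-\omega/\kappa_k=1/\phi$, Theorem 4.1 applies. Also $T_1\ge r_1\ge\rho$ and $\kappa_1\ge\omega\ge L$. Finally, $T_1+\kappa_1/m=\phi Q+\kappa_k/m$, which equals the stated square. ∎

**Example 1.** We use the scale of the running example in [3]: one-second rounds, $L=192$ Mgas, $p_{\min}=0.02$ gwei, and $U=11$ Mgas/s over 30 days. Let $\rho=10$ and

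$$
S(i)=192+\min\{12(i-1),\ 14400+10(i-1)\}\qquad(i\ge1).
$$

The planner may fill a block and then run 20% above its base rate for two hours. Take the envelopes $(10,14592)$ and $(12,192)$, with $a_2=1/42500$ and $m=250000$. Proposition 1 gives

$$
T_1\approx10.45,\quad A_1\approx10900,\qquad T_2\approx13.13,\quad A_2\approx2830 .
$$

This mechanism is $S$-efficient. By the first part of Lemma 7, reaching the threshold in any 30-day window costs more than 300,000 ETH.

For a general service curve, we use one target for each factor of four in burst length.

**Theorem 5.1.** *Let $m=\lfloor n/h\rfloor$ and $2+[\ln(\rho/\Gamma(m))]_+\le h\le n$. Some mechanism with at most $1+\log_4m$ targets is $S$-efficient and $(n,\rho+132\,\Gamma(m),2h)$-secure.*

*Proof.* Write $\Gamma=\Gamma(m)$. For $s\ge1$ we have $\beta(s)\ge L-\rho\ge L/2\ge\rho$. Monotonicity and concavity give $\beta(i)\le\beta(s)+(i-1)\beta(s)/s$ for all $i\ge1$. Hence $(\rho+\beta(s)/s,\ 2\beta(s))$ is an envelope.

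Let $s_1$ be the largest power of $4$ not exceeding $m$, and let $s_{j+1}=s_j/4$. Stop at the first index $k$ with $\beta(s_k)\ge\rho s_k$. The value $1$ qualifies, so $k\le1+\log_4m$. Apply Proposition 1 with

$$
r_j=\rho+\frac{\beta(s_j)}{s_j},\qquad\sigma_j=2\beta(s_j),\qquad a_{j+1}=\frac1{\sqrt{ms_j}} .
$$

*Bounding $Q$.* We have $r_1\le\rho+4\Gamma_1$ and $0\le r_{j+1}-r_j\le3\beta(s_j)/s_j$. Therefore

$$
Q\le\rho+4\Gamma_1+5\sum_{j<k}\frac{\beta(s_j)}{\sqrt{ms_j}} .
$$

For $j<k$ we have $\beta(s_j)<\rho s_j$, so $\min\{\beta(i),\rho i\}\ge i\beta(s_j)/s_j$ for $i\le s_j$. The indices $s_j/4<i\le s_j$ thus contribute at least $\frac34\beta(s_j)/\sqrt{ms_j}$ to $\Gamma_2$. These ranges are disjoint, so $Q\le\rho+7\Gamma$.

*Bounding $w:=\omega/m$.* We have $w\le3\beta(s_k)/m\le3\Gamma$. We also claim that $\rho w\le12\Gamma^2$. If $k=1$, this follows from $\rho\le\beta(s_1)/s_1\le4\Gamma$. If $k>1$, then $\beta(s_k)\le\beta(4s_k)<4\rho s_k$, so $\rho w\le12\rho^2s_k/m$. The indices $i\le s_k$ give $\Gamma_2\ge\rho\sqrt{s_k/m}$, which proves the claim.

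Combining these bounds,

$$
T_1+\frac{\kappa_1}m=Q+w+2\sqrt{Qw}\le\rho+10\Gamma+2\sqrt{33}\,\Gamma\le\rho+22\Gamma .
$$

Apply Lemma 7 with $\gamma=22\Gamma$. ∎

*Proof of Theorem 1.1.* The second part follows from Theorem 5.1. For the first, the hypothesis gives $3e^{-h/2}\le0.003\min\{1,\Gamma/\rho\}$. By Theorem 3.1,

$$
U-\rho\ge\frac{1/128-0.003}{1.003}\,\Gamma\ge\frac\Gamma{256}.
$$

The term $i=1$ gives $\Gamma\ge\rho/\sqrt m$, so $h\ge14+\ln n$ is indeed sufficient. ∎

## 6 The Number of Targets

We now show that many targets are needed. Let $U_k$ be the infimum of the $U$ for which some mechanism with at most $k$ targets is $S$-efficient and $(n,U,h)$-secure.

**Theorem 6.1.** *Let $\rho=1$, $L=2$ and $S(i)=i+\sqrt i$. If $2+\ln n\le h\le n/2$ and $m=\lfloor n/h\rfloor$, then for every $k\ge1$,*

$$
\min\Big\{3^{-k},\ (128m)^{-\frac k{2k+1}}\Big\}\ \le\ U_k-1\ \le\ 78\,k\,m^{-\frac k{2k+1}} .
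$$

For this curve $\Gamma(m)=\Theta(m^{-1/2}\log m)$. So an overhead of $O(\Gamma(m))$ requires $\Omega(\log m/\log\log m)$ targets, while $O(\log m)$ suffice.

We first record two necessary conditions, valid for every service curve. A *cycle* is a finite usage sequence for which the partial sums of $g_t-T_1$ are non-negative and the total is zero. Its prices are those obtained from empty backlogs. Since $z_j\le z_1$, all backlogs are empty again at its end.

**Lemma 8.** *Consider a multi-target mechanism.*

1. *If it is $(n,U,h)$-secure and $U\le L$, then $F(U)\ge h/n$. In particular, $T_1<U$.*
2. *Suppose it is $S$-efficient and $T_1<L$. If $g$ is a cycle and $y$ is a sequence of the same length whose periodic repetition is admissible, then $\sum_tp_tg_t\ge\sum_tp_ty_t$. In particular, $T_1\ge\rho$.*

*Proof.* Constant usage $U$ in the first $n$ rounds costs at most $nUe^{nF(U)}$. This proves the first claim.

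For the second, use gas at a rate slightly above $T_1$ until the first backlog has a large value $Z$. The other backlogs stay empty, and the planner is idle meanwhile. Then repeat $g$ and $y$ many times. In each repetition the prices are $e^{\lambda_1Z}p_t$. Letting the number of repetitions grow in (1) gives $\sum_tp_tg_t\ge\sum_t(p_t-e^{-\lambda_1Z})y_t$. Now let $Z\to\infty$. The one-round choice $g=(T_1)$, $y=(\rho)$ gives $T_1\ge\rho$. ∎

*Proof of Theorem 6.1.* *Upper bound.* Let $K=m^{2/(2k+1)}$, $s_j=K^{k+1-j}$ and $\eta=m^{-k/(2k+1)}$. Then $\eta=s_1^{-1/2}$ and $m\eta^2=\sqrt K$. As in Theorem 5.1, the pairs $(1+s_j^{-1/2},\,2\sqrt{s_j})$ are envelopes. Take $a_{j+1}=\eta/\sqrt{s_j}$. Then

$$
\sigma_ja_{j+1}=2\eta,\qquad\frac{r_{j+1}-r_j}{m\,a_{j+1}}\le\frac{\sqrt K}{m\eta}=\eta,\qquad\frac\omega m\le\frac{3\sqrt K}m=3\eta^2 .
$$

Thus $Q\le1+3k\eta$, and Proposition 1 gives $T_1+\kappa_1/m\le1+13k\eta$. Apply Lemma 7 with $\gamma=13k\eta\ge m^{-1/2}$.

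*Lower bound.* Take an efficient and secure mechanism with at most $k$ targets and $U=1+\epsilon$, where $\epsilon<3^{-k}$. Lemma 8 gives $1\le T_1<1+\epsilon$ and $F(1+\epsilon)\ge1/(2m)$.

At most $k-1$ targets lie in $(1+\epsilon,2)$. So there are $\epsilon\le\delta<\delta'\le1$ such that no target lies in $(1+\delta,1+\delta')$ and

$$
\delta'/\delta\ge\epsilon^{-1/k}. \tag{8}
$$

In particular $\delta\le1/3$, so $s:=\lfloor1/(8\delta^2)\rfloor\ge1$. We exploit this gap with

$$
g=\big(\underbrace{1+\delta',\ldots}_{s\text{ rounds}},\ \underbrace{2T_1-1-\delta',\ldots}_{s\text{ rounds}},\ \underbrace{T_1,\ldots}_{2s\text{ rounds}}\big),\qquad y=\big(\underbrace{1+2\delta,\ldots}_{2s\text{ rounds}},\ \underbrace{1-2\delta,\ldots}_{2s\text{ rounds}}\big).
$$

The sequence $g$ is a cycle. The repetition of $y$ is admissible, because any $i$ consecutive entries sum to at most $i+2\delta\min\{i,2s\}\le i+\sqrt i$.

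Let $W=\sum_t(p_t-1)$ over the cycle. The price is $1$ in the last $2s$ rounds, so

$$
\sum_tp_ty_t=4s+(1+2\delta)W .
$$

Let $T_j$ be the largest target that is at most $1+\delta$. Higher backlogs stay empty, so $\ell_t=\ln p_t$ satisfies $\ell_{t+1}-\ell_t\ge(g_t-1-\delta)/\kappa_j$. The function $\Phi(\ell)=e^\ell-\ell$ is convex, and $\Phi'(\ell_t)=p_t-1\ge0$. Summing around the cycle,

$$
0=\sum_t\big(\Phi(\ell_{t+1})-\Phi(\ell_t)\big)\ge\frac1{\kappa_j}\sum_t(p_t-1)(g_t-1-\delta).
$$

Hence $\sum_tp_tg_t\le4sT_1+(1+\delta)W$, and Lemma 8 yields $\delta W\le4s\epsilon$.

Put $a=F(1+\delta')$. We have $p_{i+1}=e^{ia}$ for $i\le s$, so $W\ge as(s+1)/2$. It follows that

$$
a\le\frac{8\epsilon}{\delta(s+1)}\le64\,\epsilon\delta .
$$

On the other hand, $F$ is convex and $F(1)=0$, so $a\ge F(1+\epsilon)\,\delta'/\epsilon\ge\delta'/(2m\epsilon)$. With (8) this gives $\epsilon^{-1/k}\le128m\epsilon^2$, that is, $\epsilon\ge(128m)^{-k/(2k+1)}$. ∎

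## 7 Several Constraints

A chain typically has a short-window constraint for node load and a long-window constraint for state growth. The deployed design assigns targets to each and multiplies the prices [3]. The next theorem compares this with averaging.

**Theorem 7.1.**

1. *Let $(n_i,h_i)$, $i=1,\ldots,\nu$, satisfy the hypothesis of Theorem 5.1 and $h_i\ge\ln\nu$. Put $m_i=\lfloor n_i/h_i\rfloor$. The pricing rule that posts the average of the $\nu$ corresponding prices is $S$-efficient, and is $(n_i,\rho+132\,\Gamma(m_i),h_i)$-secure for every $i$.*
2. *Let a multi-target mechanism be $S$-efficient and $(n',U',h')$-secure, with $U'\le L$. If it is also $(n,U,h)$-secure, then, whatever $n$ and $h$ are,*

$$
U-\rho\ge\frac{\rho}{1+\lceil L/\rho\rceil\,n'/h'} .
$$

*Proof.* For the first part, run all $\nu$ mechanisms on the actual usage sequence. Inequality (1) holds for each of them, and hence for their average. A window that reaches threshold $i$ would cost at least $e^{2h_i}$ times the threshold amount of gas under mechanism $i$. The average price is at least a $1/\nu\ge e^{-h_i}$ fraction of that mechanism's price.

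For the second part, let $1+\tau=e^{F(L)}$. By Lemma 8, $\tau\ge F(U')\ge h'/n'$ and $\rho\le T_1<L$. Let $N=\lceil L/T_1\rceil\ge2$, and consider the sequences of length $N$

$$
g=(L,0,\ldots,0,NT_1-L),\qquad y=(0,2\rho,\rho,\ldots,\rho).
$$

Then $g$ is a cycle whose last entry is below $T_1$. The repetition of $y$ is admissible because $\beta(i)\ge\rho$ for $i\ge1$. We have $p_1=1$ and $p_2=1+\tau$, and all prices lie in $[1,1+\tau]$. Lemma 8 gives

$$
NT_1+\tau T_1\ge N\rho+2\tau\rho,\qquad\text{that is,}\qquad T_1-\rho\ge\frac{\rho}{1+N/\tau}.
$$

Finally, $N\le\lceil L/\rho\rceil$, and $U>T_1$ either by Lemma 8 or because $U>L$. ∎

If $\beta(i)=o(i)$, then $\Gamma(m)\to0$. Under averaging, the overhead of the long constraint therefore vanishes as $n/h$ grows. Under multiplication, the short constraint keeps it bounded away from zero.

## 8 Conclusion

For divisible gas, impatient users and a large fee requirement, we determined up to absolute constants how much capacity economic security must cost, for every service curve. Multi-target exponential EIP-1559 attains this bound with explicit parameters. Its additional targets are necessary even for one long-term constraint, and separate constraints can be combined without further overhead by averaging their prices.

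The constants in our two bounds are far apart, and the exact asymptotic constant remains open. So does the gap between $\log m/\log\log m$ and $\log m$ targets. Our efficiency guarantee does not cover users who delay transactions strategically, or chains that price several resources.

## References

[1] G. Angeris, T. Diamandis, C. Moallemi. Multidimensional blockchain fees are (essentially) optimal. AFT 2025.

[2] M. Babaioff, N. Nisan. On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031.

[3] B. Berger, E. W. Felten, R. Fritsch. The economic security of exponential EIP-1559. arXiv:2610.10333.

[4] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

[5] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074.

[6] V. Buterin et al. EIP-1559: Fee market change for ETH 1.0 chain. 2019.

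[7] D. Crapis, C. C. Moallemi, S. Wang. Optimal dynamic fees for blockchain resources. arXiv:2309.12735.

[8] R. L. Cruz. A calculus for network delay, Part I: Network elements in isolation. IEEE Transactions on Information Theory 37(1), 1991.

[9] T. Diamandis, A. Evans, T. Chitra, G. Angeris. Designing multidimensional blockchain fee markets. AFT 2023.

[10] R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica 30(1), 2001.

[11] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. ICML 2019.

[12] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. IEEE CDC 2010.

[13] Offchain Labs. Dynamic pricing for Arbitrum chains. Arbitrum documentation, docs.arbitrum.io.
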